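# Optimal Policy Improvement without Bellman Completeness in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarially Trained Actor Critic (ATAC; Cheng et al., 2022) matches the behavior policy when its critic class is realizable, and competes with the policies covered by the data when the class is also Bellman complete. We determine how much of the second guarantee any algorithm can obtain under the assumptions of the first. Let $H=1/(1-\gamma)$, and suppose that a policy with concentrability $C$ improves on the behavior policy by $\Delta$. For sample sizes from polynomial up to $\exp(O(\sqrt H))$, the best improvement that can be guaranteed is $\widetilde\Theta(\Delta/(C\sqrt H))$. For small $\Delta$ our bounds match up to constants, at $\Delta/(C\sqrt H\log(H/\Delta))$. The lower bound holds with two actions, a uniformly random behavior policy, known rewards, whole trajectories as data, and history-dependent output policies. The upper bound is attained by one explicit policy update from single transitions, with the same statistical error as ATAC's safety guarantee.

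## 1 Introduction

Offline reinforcement learning (RL) is usually meant to replace a policy that is already in use, such as a treatment protocol or a robot controller. The replacement should be no worse than this behavior policy. To be worth deploying, it should also be better whenever the data cover a better policy.

Cheng et al. (2022) prove both properties for ATAC, but under different assumptions. Their *robust policy improvement* guarantee says that ATAC matches the behavior policy up to statistical error. It needs only a policy class $\Pi$ that contains the behavior policy, and a critic class that contains the $Q$-functions of $\Pi$. Their guarantee of actual gains also needs Bellman completeness, which can be destroyed by adding a single function to the critic class.

Existing lower bounds indicate that near-optimality is too much to ask of realizability (Foster et al., 2022; Jia et al., 2024). They leave a quantitative question open: *under the assumptions that make ATAC safe, what fraction of the available improvement can be secured?*

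We answer this question with two results.

1. **A lower bound** (Theorem 5). No algorithm secures more than an $O(1/(C\sqrt H))$ fraction without $\exp(\Omega(\sqrt H))$ trajectories, and a constant fraction takes $\exp(\Omega(H))$. Algorithms that return mixtures of policies in $\Pi$ secure almost nothing.
2. **A matching algorithm** (Theorem 6). Cloning the behavior policy and tilting it toward actions of positive estimated advantage secures an $\widetilde\Omega(1/(C\sqrt H))$ fraction. This adds a positive term to ATAC's safety guarantee without adding an assumption.

| Critic class | Output | Fraction that can be guaranteed |
|---|---|---|
| Realizable and complete | policy in $\Pi$ | $1-o(1)$ (Xie et al., 2021) |
| Realizable | mixture over $\Pi$ | at most $1/N$ (Theorem 5) |
| Realizable | any policy | $\widetilde\Theta\big(1/(C\sqrt H)\big)$ (Theorems 5 and 6) |

*Table 1. The comparator lies in $\Pi$ and has concentrability $C$. The sample size $N$ lies between a polynomial and $\exp(O(\sqrt H))$.*

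Appendix A discusses related works.

## 2 Preliminaries

**Markov Decision Process.** We consider finite MDPs with deterministic rewards $R(s,a)\in[0,1]$, a fixed initial state, and discount $\gamma$. Thus $V_{\max}=H=1/(1-\gamma)$. A policy $\pi$ has return $J(\pi)$, action-value function $Q^\pi$, and normalized discounted occupancy $d^\pi$. We write $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$. The performance difference lemma (Kakade and Langford, 2002) states that, for stationary $\pi$ and $\pi'$,
$$J(\pi)-J(\pi')=H\,\mathbb E_{s\sim d^\pi}\big[Q^{\pi'}(s,\pi)-Q^{\pi'}(s,\pi')\big].\tag{1}$$

**Offline RL.** The symbol $\mu$ denotes both the behavior policy and its occupancy. We write $\|\cdot\|$ for the $L^2(\mu)$ norm and $A(s,a)=Q^\mu(s,a)-Q^\mu(s,\mu)$ for the behavior advantage.

*Transition data* are $N$ independent tuples $(s,a,r,s')$ with $(s,a)\sim\mu$, as in Cheng et al. (2022). *Trajectory data* are $N$ independent complete trajectories of $\mu$. Reading each trajectory at an independent geometric time produces transition data, so lower bounds for trajectories also apply to transitions.

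The improvement available at coverage level $C\ge1$ is
$$\Delta_C=\max\{J(\pi)-J(\mu):\ d^\pi(s,a)\le C\mu(s,a)\text{ for all }s,a\}\ \ge 0.$$

**Function Approximation.** The learner receives a finite class $\Pi$ of stationary policies and a finite class $\mathcal F$ of functions $\mathcal S\times\mathcal A\to[0,H]$. For a failure probability $\delta\le 1/2$, let $d_{\mathcal F,\Pi}=\log(|\mathcal F||\Pi|/\delta)$. The letter $c$ and the notation $O(\cdot)$ stand for universal constants.

**Assumption 1 (Realizability).** $\mu\in\Pi$, and $Q^\pi\in\mathcal F$ for every $\pi\in\Pi$.

**Assumption 2 (Completeness).** For every $\pi\in\Pi$ and $f\in\mathcal F$, the function $R(s,a)+\gamma\,\mathbb E[f(s',\pi)\mid s,a]$ agrees with a member of $\mathcal F$ on the support of $\mu$.

Under Assumption 1, Proposition 6 of Cheng et al. (2022) shows that ATAC with coefficient $\beta$ returns a policy $\bar\pi$ such that, with high probability and apart from optimization error,
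$$J(\bar\pi)-J(\mu)\ge-O\Big(H^2\sqrt{d_{\mathcal F,\Pi}/N}+\beta H^3d_{\mathcal F,\Pi}/N\Big).\tag{2}$$
We ask how large a positive term can be put on the right side of (2). We never use Assumption 2.

## 3 Policy Improvement from the Behavior Advantage

We first work at the population level, to see what can be done with $\mu$ and $A$ alone. Let $A_+=\max\{A,0\}$ and $G=\mathbb E_\mu[A_+]$. By (1),
$$\Delta_C\le CHG.\tag{3}$$

### 3.1 Tilting the Behavior Policy

For a step size $\alpha\in[0,1/2]$, a set $B$ of state-action pairs, and a policy $\nu$, define the tilted policy
$$\nu^B(a|s)=\nu(a|s)\Big(1+\alpha\big(\mathbf 1_B(s,a)-\mathbf 1_B(s,\nu)\big)\Big).$$
The perturbations have conditional mean zero, so they accumulate along a trajectory as a martingale does. This permits a step of order $1/\sqrt H$.

**Lemma 3.** *Let $q\ge1$ and $\alpha\le1/(2q\sqrt H)$. For every $B$, the state density ratio $w(s)=d^{\mu^B}(s)/\mu(s)$ satisfies $\mathbb E_\mu[w^2]\le2$ and $\mathbb E_\mu[w^{-q}]\le2$.*

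*Proof.* Let $\xi(s,a)=\mathbf 1_B(s,a)-\mathbf 1_B(s,\mu)$. Under $a\sim\mu(\cdot|s)$ it has mean zero, absolute value at most $1$, and variance at most $1/4$. For $|x|\le1/(2q)$ we have $(1+x)^{-q-2}\le8$, so Taylor's theorem gives $(1+x)^{-q}\le1-qx+8q^2x^2$. Hence, for both $m=2$ and $m=-q$,
$$\mathbb E_{a\sim\mu(\cdot|s)}(1+\alpha\xi)^m\le1+\frac1{2H}.$$

Run $\mu$, put $L_t=\prod_{j<t}(1+\alpha\xi(s_j,a_j))$, and draw $\tau$ independently with $\Pr(\tau=t)=\gamma^t/H$. Then $w(s)=\mathbb E[L_\tau\mid s_\tau=s]$. By Jensen's inequality,
$$\mathbb E_\mu[w^m]\le\mathbb E[L_\tau^m]\le\frac1H\sum_{t\ge0}\gamma^t\Big(1+\frac1{2H}\Big)^t\le2.\qquad\square$$

### 3.2 Guaranteed Improvement

**Proposition 4.** *Let $0<\alpha\le1/(2\sqrt H)$, let $\widehat A$ be any function, and let $B=\{\widehat A>0\}$. For every $C\ge1$,*
$$J(\mu^B)-J(\mu)\ge\frac{\alpha\Delta_C}{C}\Big(\frac{\Delta_C}{2CH^2}\Big)^{2\alpha\sqrt H}-\sqrt2\,\alpha H\,\|\widehat A-A\|.$$

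*Proof.* Put $q=1/(2\alpha\sqrt H)$. Since $A(s,\mu)=0$ and $\mathbf 1_BA\ge A_+-|\widehat A-A|$, identity (1) and Lemma 3 give
$$J(\mu^B)-J(\mu)=\alpha H\,\mathbb E_\mu[w\mathbf 1_BA]\ge\alpha H\,\mathbb E_\mu[wA_+]-\sqrt2\,\alpha H\|\widehat A-A\|.$$
By Hölder's inequality, $A_+\le H$, and Lemma 3,
$$G\le\mathbb E_\mu[wA_+]^{\frac q{q+1}}\,\mathbb E_\mu[w^{-q}A_+]^{\frac1{q+1}}\le\mathbb E_\mu[wA_+]^{\frac q{q+1}}(2H)^{\frac1{q+1}}.$$
Thus $\mathbb E_\mu[wA_+]\ge G\,(G/(2H))^{1/q}$. Now apply (3). $\square$

**Choice of step size.** If $\Lambda\ge\log(3CH^2/\Delta_C)$ and $\alpha=1/(2\Lambda\sqrt H)$, the positive term is at least
$$\frac{\Delta_C}{2e\,C\sqrt H\,\Lambda}.\tag{4}$$
This update ignores the value function of every policy other than $\mu$. The next section shows that it is nevertheless optimal in the worst case.

## 4 The Optimal Amount of Improvement

### 4.1 A Lower Bound for All Algorithms

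**Theorem 5.** *Let $C\ge32$, $0<\epsilon\le2^{-14}$ and $N\ge1$. Suppose that $\ell:=\log(NCH/\epsilon)\le H/80$, and put $\Delta=\epsilon H$. There are classes $\mathcal F,\Pi$ with $\log(|\mathcal F||\Pi|)\le10\ell$ and a family of two-action MDPs, with common states and rewards, that have the following properties.*

1. *In every MDP of the family, $\mu$ is uniform and Assumption 1 holds. Some $\pi^\star\in\Pi$ has $d^{\pi^\star}\le C\mu$ and $J(\pi^\star)-J(\mu)=\Delta$.*
2. *For every algorithm that maps $N$ trajectories to a possibly randomized and history-dependent policy $\widehat\pi$, some MDP of the family has*
$$\mathbb E[J(\widehat\pi)]-J(\mu)\le\frac{c\,\Delta}{C\log(1/\epsilon)}\Big(\frac1{\sqrt H}+\frac\ell H\Big).$$
3. *If the algorithm always returns a trajectory-level mixture of policies in $\Pi$, some MDP of the family has $\mathbb E[J(\widehat\pi)]-J(\mu)\le\Delta/N$.*

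Take $C$ and $\epsilon$ constant, so that a well-covered policy improves by a constant multiple of $V_{\max}$. For fixed $a\in(0,1/2]$, securing an $H^{-1/2+a}$ fraction of that improvement then requires $\exp(\Omega(H^{1/2+a}))$ trajectories.

Part 3 applies to ATAC when its iterates lie in $\Pi$, as its analysis requires. The coverage coefficient of Cheng et al. is bounded by the density ratio, so the theorem also applies with their coefficient in place of $C$.

**Coverage close to one.** For $1<C<32$, the fraction that can be secured is at most $32C/(C-1)$ times the bound for $C=32$ (Appendix B.5). Thus (2) competes with the only occupancy of concentrability $1$, and no such guarantee extends to any fixed $C>1$.

**Comparison with prior theoretical results.** The admissible-data lower bound of Foster et al. (2022) is at most exponential in $C$, and its data come from only the first two time steps. Jia et al. (2024) allow trajectories, but treat policy evaluation with concentrability polynomial in $H$. Liu, Snyder and Wei (2026) obtain hardness for policy optimization with trajectories and constant coverage, under $Q^\star$-realizability and completeness for the optimality operator. These results exclude accurate evaluation or near-optimal control. Theorem 5 works under Assumption 1, where some improvement is possible, and identifies its order.

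**Proof sketch.** The state carries a budget $z$. At a constant fraction of the steps, the action earns or loses a stake of about $z/\sqrt H$. In each round a hidden coin decides whether the net earnings are deducted from the budget. The coin is fair unless the agent has entered a secret password, in which case the budget just takes a random mean-zero step.

An agent without the password earns at most twice its initial budget. The policy $\pi^\star$ enters the password and collects the stake for about $H\log(1/\epsilon)$ steps. It therefore earns about $\sqrt H\log(1/\epsilon)$ times the initial budget. An entrance round that admits an uninformed agent with probability $O(1/C)$ supplies the factor $C$.

Three features make this a valid instance.

- *Coverage.* The state never records how much of the password was correct, because that event would be exponentially rare under $\mu$. A wrong letter only tosses the coin again. After the entrance round, the budget follows the same Markov chain under $\mu$ and $\pi^\star$.
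- *Realizability.* Each round ends with an option to claim a terminal payment. The payments make every $Q^\pi$, $\pi\in\Pi$, independent of the hidden variables. Without the password they are worth at most twice the remaining budget.
- *Indistinguishability.* The hidden variables are encoded by random state labels, and the data almost never contain the password.

### 4.2 A Matching Algorithm

The tilt needs estimates of $\mu$ and $A$. Because $A$ is an on-policy quantity, it can be estimated without completeness.

> **Algorithm 1: Tilted behavior cloning**
>
> **Input:** transition data split into halves $\mathcal D_1,\mathcal D_2$, and a step size $\alpha$.
>
> 1. Compute $\widehat\mu\in\arg\max_{\nu\in\Pi}\mathbb E_{\mathcal D_1}[\log\nu(a|s)]$.
> 2. For $f,f'\in\mathcal F$ and $\bar f=(f+f')/2$, define
> $$T(f,f')=\mathbb E_{\mathcal D_2}\Big[(f-f')(s,a)\,\big(\bar f(s,a)-r-\gamma\bar f(s',\widehat\mu)\big)\Big].$$
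> 3. Compute $\widehat f\in\arg\min_{f\in\mathcal F}\max_{f'\in\mathcal F}T(f,f')$, and set $\widehat A(s,a)=\widehat f(s,a)-\widehat f(s,\widehat\mu)$.
> 4. Output $\widehat\pi=\widehat\mu^B$, where $B=\{\widehat A>0\}$.

**Theorem 6.** *Suppose that $\mu\in\Pi$, $Q^\mu\in\mathcal F$ and $N\ge3$. With probability at least $1-\delta$, for all $0<\alpha\le1/(2\sqrt H)$ and all $C\ge1$,*
$$J(\widehat\pi)-J(\mu)\ge\frac{\alpha\Delta_C}{C}\Big(\frac{\Delta_C}{2CH^2}\Big)^{2\alpha\sqrt H}-O\Big(H^2\sqrt{d_{\mathcal F,\Pi}/N}\Big).$$

**Robust policy improvement.** The first term is nonnegative, so the algorithm is safe over the whole range of step sizes. As $\alpha\to0$ it becomes behavior cloning. The choice $\alpha=1/(2\sqrt H\log N)$ needs no tuning and gives
$$J(\widehat\pi)-J(\mu)\ge\sup_{C\ge1}\frac{\Delta_C}{2e\,C\sqrt H\log N}-O\Big(H^2\sqrt{d_{\mathcal F,\Pi}/N}\Big).$$
Indeed, (4) applies when $\Delta_C/C\ge3H^2/N$. Otherwise the positive term is absorbed by the error term.

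**Corollary 7.** *Take the parameters of Theorem 5, with $\epsilon\le1/(CH)$ and $\ell\le\sqrt H$. Let $d\ge10\ell$ and $N\ge c\,C^2H^3d\log^2(1/\epsilon)/\epsilon^2$ for a large enough $c$. Consider all problems that satisfy Assumption 1, $\log(|\mathcal F||\Pi|)\le d$ and $\Delta_C\ge\Delta=\epsilon H$. With either kind of data,*
$$\sup_{\text{algorithms}}\ \inf_{\text{problems}}\ \big(\mathbb E[J(\widehat\pi)]-J(\mu)\big)=\Theta\Big(\frac{\Delta}{C\sqrt H\log(1/\epsilon)}\Big).$$

*Proof.* Theorem 5 bounds the left side from above. For the other direction, use Theorem 6 and (4) with $\delta=1/N$ and $\Lambda=\log(3CH/\epsilon)=O(\log(1/\epsilon))$. The failure event costs at most $H/N$. By the condition on $N$, the total error is at most half of (4). $\square$

## 5 Discussion and Conclusion

Under the assumptions of ATAC's safety guarantee, a learner can always secure part of the available improvement, and that part is about $1/(C\sqrt H)$. In the worst case it is attained by one update based on the behavior policy's own critic. Value functions for the rest of $\Pi$, whole trajectories, and history-dependent outputs add nothing.

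Two quantitative gaps remain. For constant $\epsilon$, the bounds differ by a factor $O(\log(CH))$. We also give no algorithm that attains the term $\ell/H$, which matters only when $\ell>\sqrt H$.

The lower bound assumes realizability for the policies of $\Pi$ and coverage for one comparator, as in Cheng et al. (2022). It does not address the stronger settings in which all policies are realizable or all policies are covered.

## A Related Works

Laroche et al. (2019) study safe improvement in tabular problems. With function approximation, guarantees against covered policies rest on further structure. Examples are completeness (Xie et al., 2021; Cheng et al., 2022), a realizable class of density ratios (Zhu et al., 2023), and a realizable model class (Bhardwaj et al., 2023). Xie and Jiang (2021) dispense with completeness under a stronger form of coverage. Tkachuk et al. (2024) do so with trajectories, assuming that every policy is covered and has a linear $Q$-function.

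Our lower bound borrows from Foster et al. (2022) the technique of hiding variables behind a random partition of many states with equal values. Jia et al. (2024) developed this technique further, and lengthened the horizon to make trajectories uninformative. The password is a variant of the standard combination lock. Our construction adds the budget process, which produces the sharp ratio, and a way to reconcile it with constant coverage and Assumption 1.

One-step offline RL was advocated by Brandfonbrener et al. (2021), and filtering by the sign of the advantage appears in Wang et al. (2020). Such updates are usually justified by conservative improvement bounds (Kakade and Langford, 2002; Schulman et al., 2015; Achiam et al., 2017). The worst-case bound of Kakade and Langford certifies a gain of order $G^2/H$. The proof of Proposition 4 certifies $\sqrt H\,G$ up to a logarithm.

The critic in Algorithm 1 combines two known ideas. One is selection by pairwise comparisons (Xie and Jiang, 2021; P. Liu et al., 2025). The other is the positive definiteness of on-policy temporal-difference learning (Tsitsiklis and Van Roy, 1997; Liu and Olshevsky, 2021).

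## B Proof of the Lower Bound

### B.1 Parameters

Set
$$\lambda=\tfrac16\log\tfrac1\epsilon,\qquad M=\Big\lceil\frac{NCH^2}{\epsilon^3}\Big\rceil,\qquad k=\lceil2\log_2M\rceil,$$
$$n=\Big\lfloor\frac{H\lambda}{8k}\Big\rfloor,\qquad \kappa=\frac1{\sqrt H+2k},\qquad p=\frac{32}C.$$
The hypotheses give $1\le\lambda\le1/\epsilon$, $\log M\le3\ell$, and $k\le10\ell\le H/8$. Hence $n\ge1$, $\gamma\ge1/2$, and
$$\frac{H\lambda}{16}\le nk\le\frac{H\lambda}8,\qquad2k\kappa\le1,\qquad nk\kappa^2\le\lambda,\qquad2(n+1)\le\frac H\epsilon.\tag{5}$$

There will be rounds $i=0,\dots,n$. For an initial budget $z_0>0$, the *stake* of round $i$ at budget $z$ is
$$\sigma_0(z)=0,\qquad\sigma_i(z)=\kappa z\,\mathbf 1\{z\le2e^\lambda z_0\}\quad(i\ge1).$$
Let $X$ denote a sum of $k$ independent uniform signs. Define $U_{n+1}=0$ and
$$\overline U_i(z)=\mathbb E\,U_{i+1}\big(z-\sigma_i(z)X\big),\qquad U_i(z)=k\sigma_i(z)+\overline U_i(z).$$

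**Lemma 8.** *We can choose $z_0$ so that $U_0(z_0)=\Delta$ and $\kappa z_0\le32\epsilon/\lambda$.*

*Proof.* Consider the martingale $z_{i+1}=z_i-\sigma_i(z_i)X_i$, with independent copies $X_i$ of $X$. It is positive because $2k\kappa\le1$. For $i\le n$ we have $\mathbb Ez_i^2\le(1+k\kappa^2)^nz_0^2\le e^\lambda z_0^2$. Therefore
$$\mathbb E\big[z_i\mathbf 1\{z_i>2e^\lambda z_0\}\big]\le z_0/2,\qquad U_0(z_0)=k\sum_{i=1}^n\mathbb E\,\sigma_i(z_i)\ge\frac{nk\kappa z_0}2.$$
The quantity $U_0(z_0)$ is proportional to $z_0$, so we can make it equal to $\epsilon H$. The bound on $\kappa z_0$ follows from (5). $\square$

Fix this $z_0$. Every stake is then at most $\sigma_{\max}:=64e^\lambda\epsilon/\lambda$.

### B.2 The Hard Instances

The actions are $\pm1$. Fix a set $\Theta\subset\{\pm1\}^k$ of $M$ words. For each password $\theta\in\Theta$ we first define a latent MDP, whose states have a visible part and a hidden part.

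During the rounds, the visible part contains the time and the budget $z$ with which the current round began. The hidden part is a triple $(u,b,x)$, reset to $(0,0,0)$ at the start of each round. Put $p_0=p$ and $p_i=1/2$ for $i\ge1$. Round $i$, with $\sigma=\sigma_i(z)$, has three phases.

1. **Password ($k$ steps).** If the $j$th action equals $\theta_j$, the hidden part is unchanged. Otherwise $u,b\in\{0,1\}$ are redrawn independently, with $\Pr(u=0)=p_i$ and $\Pr(b=0)=1/2$.

2. **Play ($k$ steps).** If $u=1$, each action is added to $x$. If $u=0$, then $x$ is unchanged. The last transition of this phase generates a new budget $z'$ and a set $W\subseteq\Theta$ as follows.
   - If $u=0$, then $z'=z-\sigma X$ for a fresh $X$. The set $W$ contains $\theta$ exactly when $b=1$, and contains each other word independently with probability $1/2$.
   - If $u=1$, then $W=\Theta$. Also $z'=z-\sigma x$ if $i\ge1$, and $z'=0$ if $i=0$.

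   The triple $(u,z',W)$ becomes visible and the hidden part is erased.

3. **Claim ($k+1$ steps).** If the first action is $-1$, the agent *declines* and the next $k$ actions are ignored. If it is $+1$, the agent *opens a claim*, and the next $k$ actions are recorded in the visible state as a word $y$. If a claim was opened and $y\in\Theta$, the agent enters an absorbing *payout state* with amount $g$ given below. Otherwise the next round starts with budget $z'$.

| $g$ | $u=0$ | $u=1$ |
|---|---|---|
| $y=\theta$ | $U_{i+1}(z')$ | $\overline U_i(z)$ |
| $y\in\Theta\setminus\{\theta\}$ | $-2k\sigma$ | $-k\sigma$ |

An agent that completes round $n$ without a payout enters a payout state with $g=0$. A payout state records only $g$ and its time of entry.

**Rewards.** Set $R(s,a)=\frac12+a\rho(s)$, where

- $\rho=\gamma^{-t}\sigma$ in a play state at time $t$;
- $\rho=\gamma^{-t}g/H$ in a payout state entered at time $t$;
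- $\rho=0$ elsewhere.

Call $\sum_t\gamma^ta_t\rho(s_t)$ the *surplus*, so that $J(\pi)-H/2$ is the expected surplus. A play action $a$ contributes $\sigma a$. A payout state contributes $g$ if the agent always plays $+1$, and at most $|g|$ in any case. The uniform policy $\mu$ has value $H/2$ in every state.

The rounds end by time $(n+1)(3k+1)\le8nk\le H\lambda$, so $\gamma^{-t}\le e^{2\lambda}$ above. Moreover $|g|\le2nk\sigma_{\max}\le16He^\lambda\epsilon$. Thus $|\rho|\le64e^{3\lambda}\epsilon=64\sqrt\epsilon\le1/2$, and the rewards lie in $[0,1]$.

**Labels.** Let $v$ be a visible password or play state other than the first state of a round. Let $\mathcal H_v$ consist of the triples $(u,b,x)$ in which the integer $|x|$ is at most the number of play actions already taken in the round. Take a large common multiple $K$ of the sizes $|\mathcal H_v|$, and maps $\phi_v:[K]\to\mathcal H_v$ with fibers of equal size.

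The MDP $\mathcal M_{\theta,\phi}$ has states $(v,o)$, $o\in[K]$, in place of the latent states $(v,h)$. The state $(v,o)$ behaves as $(v,\phi_v(o))$. A latent transition into $(v,h)$ draws $o$ uniformly from $\phi_v^{-1}(h)$. All other states are unchanged. The family in Theorem 5 consists of all $\mathcal M_{\theta,\phi}$. Its members share a finite state space, an initial state, and a reward function.

**Policies.** For $y\in\Theta$, the policy $\pi_y$ spells $y$ in the password phase and plays $+1$ in play and payout states. It opens a claim exactly when $y\in W$, and spells $y$ in the remaining claim steps. Let $\Pi=\{\mu\}\cup\{\pi_y:y\in\Theta\}$.

### B.3 Realizability and Coverage

**Lemma 9.** *In $\mathcal M_{\theta,\phi}$, the function $Q^\pi$ does not depend on the labels or on $\phi$, for any $\pi\in\Pi$. Moreover $J(\pi_\theta)=J(\mu)+\Delta$, and $J(\pi_y)=J(\mu)$ for $y\ne\theta$.*

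*Proof.* For the behavior policy, $Q^\mu(s,a)=H/2+a\rho(s)$.

For the other policies we use backward induction. The claim is that the expected remaining surplus at the start of round $i$ is $U_i(z)$ for $\pi_\theta$, and $0$ for $\pi_y$ with $y\ne\theta$. Assume this for round $i+1$. Fix any hidden state and action at the last play step of round $i$, and consider the expected surplus after that step.

For $\pi_\theta$ with $u=0$, claiming and declining both give $U_{i+1}(z')$, whose mean is $\overline U_i(z)$. With $u=1$ the policy claims and receives $\overline U_i(z)$.

For $\pi_y$ with $y\ne\theta$ and $u=0$, the policy claims with probability $1/2$ and receives $-2k\sigma$. Otherwise it continues with expected surplus $0$. With $u=1$ it claims and receives $-k\sigma$. The mean is $-k\sigma$ in both cases.

So the expected surplus after the play phase is the same for all hidden states. Rewards and policies use only the visible part, so the $Q$-values in the first two phases do not depend on the hidden part. Claim and payout states have no hidden part. Adding the play earnings $k\sigma$ completes the induction, and Lemma 8 gives the returns. $\square$

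Let $\mathcal F$ consist of these $Q$-functions for all $\theta\in\Theta$ and $\pi\in\Pi$. Then Assumption 1 holds throughout the family. Since $|\mathcal F|\le M^2+1$ and $|\Pi|=M+1$, we have $\log(|\mathcal F||\Pi|)\le10\ell$.

**Lemma 10.** *In $\mathcal M_{\theta,\phi}$, $d^{\pi_\theta}\le C\mu$.*

*Proof.* Under both policies, labels are uniform within fibers. It therefore suffices to compare the probabilities of latent state-action pairs at each time.

Under $\pi_\theta$ the hidden part is always $(0,0,0)$, no claim is opened, and the budget follows the martingale of Lemma 8.

Under $\mu$, round $0$ produces $z'=z_0$ with probability at least $p$. In each later round, $z'$ has the law of $z-\sigma X$ for either value of $u$, because the play actions are uniform signs. Independently of the budget, each round ends in a paid claim with probability $M2^{-k-1}\le1/M$. By (5), $(n+1)/M\le1/2$. Hence, for every $z$ and $i\ge1$, the probability of starting round $i$ with budget $z$ is at most $2/p$ times as large under $\pi_\theta$ as under $\mu$. The same bound holds for the final payout state.

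Now condition on the start of round $i$. At each password and play step, $\mu$ has hidden part $(0,0,0)$ with probability at least $p_i/2$. If it has this hidden part at the end of play, then $(u,z',W)$ has the same law as under $\pi_\theta$. Declining has probability $1/2$, and so does any specified current action.

The ratio is therefore at most $(2/p)\cdot2\cdot2$ in round $0$. Afterwards it is at most $(2/p)\cdot4\cdot2\cdot2=32/p=C$. $\square$

Lemmas 9 and 10 prove part 1 of Theorem 5, with $\pi^\star=\pi_\theta$.

### B.4 What an Uninformed Agent Can Earn

Define a *reference process* that does not involve $\theta$ or $\phi$, by making four changes:

- labels are independent and uniform on $[K]$;
- $u$ is drawn afresh at the end of every password phase, with $\Pr(u=0)=p_i$;
- $W$ is a uniformly random subset of $\Theta$ when $u=0$;
- every claim $y\in\Theta$ is paid according to the second row of the table.

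**Lemma 11.** *In the reference process, every history-dependent policy has expected surplus at most $2pz_0$.*

*Proof.* We show by backward induction that, given any history up to the start of a round $i\ge1$ with budget $z$, the expected remaining surplus is at most $2z$. This holds after round $n$, since budgets are nonnegative.

In round $i$ we have $2k\sigma\le z$, so $z'\ge z-k\sigma\ge k\sigma$. A payout is therefore worth at most $2k\sigma\le2z'$. By induction, continuing is also worth at most $2z'$.

Let $S$ be the sum of the play actions. Nothing observed before the claim phase depends on $u$, so $S$ is independent of $u$. Hence $\mathbb E[z'\mid S]=z-\sigma S/2$, and the expected remaining surplus is at most
$$\mathbb E[\sigma S+2z']=2z.$$
In round $0$ the stake and the payouts vanish, and $\mathbb Ez'=pz_0$. $\square$

**Proof of Theorem 5, parts 2 and 3.** Draw $\theta$ and the maps $\phi_v$ independently and uniformly. Generate the $N$ data trajectories, run the algorithm, and generate one more trajectory with $\widehat\pi$. We couple this experiment to the reference process in two steps.

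*Step 1: the labels.* Each trajectory visits each labeled visible state $v$ at most once. At such a visit, condition on all earlier latent states, labels and actions, and on the new hidden value. At most $N$ labels of $v$ have been used. The new label repeats one of them with probability at most $N|\mathcal H_v|/K$.

The conditional law of $\phi_v$ is invariant under permutations of the unused labels. So a label that is not a repeat is uniform among the unused ones. The new label is therefore within total variation $2N|\mathcal H_v|/K$ of uniform on $[K]$.

There are at most $(N+1)H\lambda$ such visits. For $K$ large enough, independently of the algorithm, replacing all labels by independent uniform ones thus changes the law of the experiment by at most $1/M$ in total variation.

*Step 2: the password.* With independent labels, no observation depends on $(u,b)$ before the claim phase. If the word entered in a password phase differs from $\theta$, then $(u,b)$ has been redrawn and is independent of the observed history. In particular $b$ is fair, so $W$ is a uniform subset when $u=0$. A claim $y\ne\theta$ is paid as in the reference process. The observations can therefore be coupled exactly with the reference process until $\theta$ is spelled in a password phase or an open claim.

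We bound the probability of this event in the reference process, where $\theta$ is independent of everything. Each trajectory spells at most $2(n+1)$ words. Words in the data are uniform, so they include $\theta$ with probability at most
$$2N(n+1)2^{-k}\le\frac{NH}{\epsilon M^2}\le\frac1M.$$
The last trajectory spells $\theta$ with probability at most $2(n+1)/M\le H/(\epsilon M)$.

*Conclusion.* Discounted returns lie in $[0,H]$. By Lemmas 8 and 11,
$$\mathbb E[J(\widehat\pi)]-J(\mu)\le2pz_0+\frac{3H^2}{\epsilon M}\le\frac{2048\,\epsilon(\sqrt H+2k)}{C\lambda}+\frac{3\epsilon^2}C.$$
Since $\epsilon\le1/\lambda$, $k\le10\ell$ and $\epsilon=\Delta/H$, this is the bound of part 2. It holds on average over $(\theta,\phi)$, and so it holds for some member of the family.

For part 3, Lemma 9 shows that a mixture over $\Pi$ improves on $\mu$ by $\Delta$ times its weight on $\pi_\theta$. With reference data, the expected weight is at most $1/M$. The two couplings, applied to the data alone, add at most $2/M$. The expected improvement is therefore at most $3\Delta/M\le\Delta/N$. $\square$

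### B.5 Coverage Close to One

Let $1<C<32$ and $\zeta=1-1/C$. Take the family for coverage $32$ and add a new initial state, with reward $1/2$. One action enters the old MDP. The other leads to a new absorbing state with reward $1/2$, where all policies in $\Pi$ act uniformly. Let $\mu$ enter with probability $\zeta$, and let each $\pi_y$ enter with probability $\zeta/32$.

The density ratio of $\pi_\theta$ is now at most $1$ in the old MDP and at most $1/(1-\zeta)=C$ elsewhere. Its improvement is $\gamma\zeta\Delta/32$. The new states have no hidden part, so realizability is preserved. Not entering earns zero surplus, so the argument of Section B.4 bounds the learner's improvement by $\gamma$ times the old bound. The bound on the fraction secured grows by the factor $32/\zeta=32C/(C-1)$.

## C Guarantees of the Algorithm

Write $\varepsilon_N=d_{\mathcal F,\Pi}/N$ and $\eta(s)=\|\widehat\mu(\cdot|s)-\mu(\cdot|s)\|_1$.

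### C.1 Concentration Analysis

**Lemma 12.** *With probability at least $1-\delta$, we have $\|\eta\|^2\le c\,\varepsilon_N$ and $\|\widehat A-A\|^2\le cH^3\varepsilon_N$.*

*Proof.* The first bound is the standard maximum likelihood argument. Any two action distributions satisfy $\sum_a\sqrt{\nu(a)\mu(a)}\le1-\|\nu-\mu\|_1^2/8$. Apply Markov's inequality to the square root of the likelihood ratio. A fixed $\nu\in\Pi$ then has likelihood at least that of $\mu$ with probability at most
$$\exp\Big(-\tfrac18|\mathcal D_1|\,\mathbb E_\mu\|\nu(\cdot|s)-\mu(\cdot|s)\|_1^2\Big).$$
A union bound gives $\|\eta\|^2\le c\,\varepsilon_N$ with probability at least $1-\delta/2$. Condition on such a $\mathcal D_1$.

For the second bound, the flow equation of the occupancy $\mu$ gives
$$\gamma\,\mathbb E_\mu[\varphi(s')]\le\mathbb E_\mu[\varphi(s)]\qquad\text{for every }\varphi\ge0.\tag{6}$$
For $f\in\mathcal F$ put $\psi=f-Q^\mu$, $\bar\psi(s)=\psi(s,\mu)$, and
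$$\mathcal E(f)=\|\psi\|^2/H+\|\psi-\bar\psi\|^2.$$

Suppose first that $\widehat\mu$ is replaced by $\mu$ in $T(f,Q^\mu)$. By the Bellman equation for $Q^\mu$, the expectation of $T(f,Q^\mu)$ is then
$$\tfrac12\,\mathbb E_\mu\big[\psi(s,a)\big(\psi(s,a)-\gamma\bar\psi(s')\big)\big]\ \ge\ \tfrac12\Big(\|\psi\|^2-\tfrac\gamma2\|\psi\|^2-\tfrac12\|\bar\psi\|^2\Big)=\tfrac14\mathcal E(f).$$
The inequality uses $xy\le(x^2+y^2)/2$ and (6). The equality uses $\|\psi\|^2-\|\bar\psi\|^2=\|\psi-\bar\psi\|^2$. By Cauchy–Schwarz and (6), restoring $\widehat\mu$ changes the expectation by at most $H\|\psi\|\|\eta\|$.

Each summand of $T(f,Q^\mu)$ is at most $H|\psi(s,a)|\le H^2$ in absolute value. By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$, every $f\in\mathcal F$ satisfies
$$T(f,Q^\mu)\ge\tfrac14\mathcal E(f)-cH\|\psi\|\sqrt{\varepsilon_N}-cH^2\varepsilon_N\ge\tfrac18\mathcal E(f)-c'H^3\varepsilon_N.\tag{7}$$
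The last step uses $\|\psi\|\le\sqrt{H\mathcal E(f)}$, and $c'$ is another universal constant.

The function $T$ is antisymmetric, so (7) gives $\max_{f'}T(Q^\mu,f')\le c'H^3\varepsilon_N$. Since $Q^\mu\in\mathcal F$, the definition of $\widehat f$ then gives $T(\widehat f,Q^\mu)\le c'H^3\varepsilon_N$. Applying (7) to $\widehat f$ yields $\mathcal E(\widehat f)\le16c'H^3\varepsilon_N$.

Finally, with $\psi=\widehat f-Q^\mu$,
$$\widehat A-A=\psi-\bar\psi+\widehat f(\cdot,\mu)-\widehat f(\cdot,\widehat\mu).$$
Hence $\|\widehat A-A\|\le\mathcal E(\widehat f)^{1/2}+H\|\eta\|$, which proves the second bound. $\square$

### C.2 Proof of Theorem 6

Work on the event of Lemma 12, which does not depend on $\alpha$ or $C$. Since $\alpha H\le\sqrt H/2$, Proposition 4 gives
$$J(\mu^B)-J(\mu)\ge\frac{\alpha\Delta_C}C\Big(\frac{\Delta_C}{2CH^2}\Big)^{2\alpha\sqrt H}-cH^2\sqrt{\varepsilon_N}.$$

It remains to compare $\mu^B$ with $\widehat\pi=\widehat\mu^B$. From the definition of the tilt,
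$$\|\widehat\mu^B(\cdot|s)-\mu^B(\cdot|s)\|_1\le(1+\alpha)\eta(s)+\alpha\eta(s)\le2\eta(s).$$
By (1), Cauchy–Schwarz, and Lemma 3 with $q=1$,
$$J(\mu^B)-J(\widehat\pi)\le2H^2\,\mathbb E_\mu[w\eta]\le2\sqrt2\,H^2\|\eta\|\le cH^2\sqrt{\varepsilon_N}.$$
Subtracting this bound from the first one completes the proof. $\square$
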